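# Pure Exploration of Combinatorial Bandits: Covering Entropy and Minimax Rates for Matroids

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

### 1.1 Problems

We are given $n$ base arms and a family $\mathcal M\subseteq 2^{[n]}$ of super arms. Arm $e$ yields independent 1-sub-Gaussian rewards with unknown mean $w(e)\in\mathbb R$. We assume that $M_*=\arg\max_{M\in\mathcal M}w(M)$ is unique, and that every arm lies in some but not all super arms. An algorithm is *$\delta$-correct* if, on every such instance, it stops almost surely and returns $M_*$ with probability at least $1-\delta$. Throughout, $0<\delta\le 0.1$, and $c,C$ denote positive universal constants.

**Example 1** (Explore-$m$). *The super arms are the subsets of size $m$.*

**Example 2** (Several bandits). *The arms are divided into bandits of arbitrary sizes, and a super arm takes one arm from each.*

**Example 3** (Matroids). *The super arms are the bases of a matroid with no loops or coloops. This includes Examples 1 and 2, as well as spanning trees.*

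Theorem 1 of Chen [1], in the form published in [2], finds $M_*$ with $O(K^2H\log(nH/\delta))$ samples. Here $K$ is the rank of a diff-set class and $H$ is the sum of the inverse squared gaps.

For every class with known $K$, we replace the factor $\log(nH)$ by a *covering entropy* and an iterated logarithm. We then show that this bound is sharp for every matroid. For unit-variance Gaussian rewards with real means, we determine up to a universal constant the minimax sample complexity under given lower bounds, at most 1, on the sorted gaps.

### 1.2 Exchanges and gaps

**Definition 1** (Exchange rank). *$\mathcal M$ has exchange rank at most $K$ if, for all $M,M'\in\mathcal M$ and $e\in M\triangle M'$, there is a set $b$ with*
$$e\in b\subseteq M\triangle M',\qquad |b|\le K,\qquad M\triangle b\in\mathcal M,\qquad M'\triangle b\in\mathcal M .$$
*We call $b$ an exchange for $(M,M',e)$.*

A diff-set class of rank $K$ in the sense of [1] gives this property: take the piece of the decomposition that contains $e$. Matroids have $K=2$, by symmetric basis exchange. The property is preserved when some arms are forced in or out.

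**Definition 2** (Gap and witness). *For a weight vector $x$, let $M_x$ be a maximizer of $x(M)$, and put*
$$\Delta^x_e=x(M_x)-\max\{x(M):M\in\mathcal M,\ e\in M\triangle M_x\}.$$
*The witness $b^x_e$ is an inclusion-minimal set $M\triangle M_x$ among those attaining this maximum. We write $\Delta_e=\Delta_e^w$.*

Every witness has at most $K$ arms. Indeed, an exchange $b$ for $(M_x,M,e)$ satisfies $x(M_x\triangle b)=x(M_x)+x(M)-x(M\triangle b)\ge x(M)$.

**Lemma 1.** *Let $M_x$, $\Delta^x_e$ and $b^x_e$ be computed in a subclass that contains $M_*$ and is obtained by fixing arms. Let $e$ be an arm on which this subclass is not constant. Put $S=M_x\triangle M_*$ and $\mathrm{err}(b)=\sum_{f\in b}|x(f)-w(f)|$.*

1. *If $e\in S$, then $\Delta_e+\Delta^x_e\le\mathrm{err}(b)$ for some $b\subseteq S$ with $|b|\le K$.*
2. *If $e\notin S$, then $\Delta_e\le\Delta^x_e+\mathrm{err}(b)$ for some $b\subseteq S\cup b^x_e$ with $|b|\le K$.*

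*Proof.* For (1), take an exchange $b$ for $(M_x,M_*,e)$ and add the inequalities
$$\Delta_e\le w(M_*)-w(M_*\triangle b),\qquad \Delta^x_e\le x(M_x)-x(M_x\triangle b)=x(M_*\triangle b)-x(M_*).$$
For (2), let $M=M_x\triangle b^x_e$ and take an exchange $b$ for $(M,M_*,e)$. Then
$$\Delta_e\le w(M_*)-w(M_*\triangle b)=w(M\triangle b)-w(M)\le x(M_x)-x(M)+\mathrm{err}(b).\qquad\square$$

### 1.3 Measures of hardness

Let $g\in(0,1]^n$ be a vector of lower bounds on the gaps. For $s\ge0$, put
$$H=\sum_e g_e^{-2},\qquad G_s=\{e:2^{-s-1}<g_e\le2^{-s}\},\qquad p_s=\frac1H\sum_{e\in G_s}g_e^{-2}.$$
The *gap entropy* of Chen and Li [3] is $\mathrm{Ent}=\sum_sp_s\log(1/p_s)$.

**Definition 3** (Covering entropy). *A vector $\alpha\in(0,1]^n$ is admissible if $\sum_s\pi_s\le1$, where*
$$\pi_s=\max_{M,M'\in\mathcal M}\ \sum_{e\in(M\triangle M')\cap G_s}\alpha_e .$$
*Define $\Gamma=\min_{\alpha\text{ admissible}}\sum_eg_e^{-2}\log(1/\alpha_e)$. The covering entropy is $\Gamma/H$.*

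One may read $\alpha_e$ as the share of the error probability given to arm $e$. Arms in one group compete for their shares only if they can be misclassified together.

**Definition 4** (Robust diameter). *For $i\in[n]$, define*
$$D(i)=\min_{Y\subseteq[n],\,|Y|<i}\ \max_{M,M'\in\mathcal M}|(M\triangle M')\setminus Y|\ \ge 1 .$$
*With the entries of $g$ sorted as $g_1\le\dots\le g_n$, define*
$$\Phi=\sum_{i=1}^n g_i^{-2}\log\left(\frac{Hg_i^2}{\delta}\min\Big\{1,\frac{D(i)}{i}\Big\}\right).$$

We have $\Phi=H\log(1/\delta)+\Phi_1+\Phi_2$, where
$$\Phi_1=\sum_ig_i^{-2}\log\frac{Hg_i^2}{i},\qquad \Phi_2=\sum_ig_i^{-2}\log\min\{i,D(i)\}.$$
All terms of these sums are nonnegative.

**Lemma 2.** $|\Phi_1-H\,\mathrm{Ent}|\le CH$.

*Proof.* Let $n_s=|G_s|$ and $n_{\ge s}=\sum_{s'\ge s}n_{s'}$. The difference is $\sum_s\sum_{i\in G_s}g_i^{-2}\log(Hp_sg_i^2/i)$, and $Hp_sg_i^2\in[n_s/4,4n_s]$. The $j$-th index $i$ of $G_s$ satisfies $j\le i\le n_{\ge s}$. So the difference is at most $\sum_s4^{s+1}\sum_{j\le n_s}\log(4n_s/j)\le CH$. It is at least
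$$-\sum_s4^{s+1}n_s\log(4n_{\ge s}/n_s)\ge-16\sum_s4^sn_{\ge s}\ge-CH.\qquad\square$$

### 1.4 Properties of greedy covers

**Definition 5** (Greedy cover). *Fix a subclass $\mathcal M'\subseteq\mathcal M$, a reference set $M_0\in\mathcal M'$, and a set $A$ of arms on which $\mathcal M'$ is not constant. Repeatedly choose $M\in\mathcal M'$ so that $M\triangle M_0$ covers as many uncovered arms of $A$ as possible. If a step covers $j$ new arms, give each of them the number $c_e=j$.*

Each step is one linear maximization over $\mathcal M'$.

**Lemma 3.**

1. *For every $M\in\mathcal M'$, we have $\sum_{e\in(M\triangle M_0)\cap A}c_e^{-2}\le2$.*
2. *If $\alpha>0$ has mass at most 1 on every set $(M\triangle M_0)\cap A$ with $M\in\mathcal M'$, then $\sum_{e\in A}\log c_e\le\sum_{e\in A}\log(1/\alpha_e)$.*
3. *At most $2(i-1)$ arms have $c_e>2D(i)$.*

*Proof.* (1) At the first step that covers at most $j$ arms, all arms with $c_e\le j$ are still uncovered. Hence $M\triangle M_0$ contains at most $j$ of them, and the sum is at most $\sum_jj^{-2}$.

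(2) The $j$ arms covered in one step have total mass at most 1. By Jensen's inequality, their values $\log(1/\alpha_e)$ sum to at least $j\log j$.

(3) Let $Y$ attain $D(i)$. A step that covers more than $2D(i)$ arms takes more than half of them from $Y$. $\square$

**Lemma 4.** $\Gamma\le C(H+\Phi_1+\Phi_2)$.

*Proof.* Cover each $G_s$ separately, with $\mathcal M'=\mathcal M$. By Lemma 3(1), $\alpha_e=p_s/(4c_e^2)$ is admissible. Therefore
$$\Gamma\le H\,\mathrm{Ent}+H\log4+2\sum_s4^{s+1}\sum_{e\in G_s}\log c_e .$$
By Lemma 3(3), the $j$-th largest $c_e$ in $G_s$ is at most $\min\{n_s,2D(i)\}\le(2n_s/i)\min\{i,D(i)\}$, where $i=\lceil j/2\rceil$. So
$$\sum_{e\in G_s}\log c_e\le Cn_s+2\sum_{i\le n_s}\log\min\{i,D(i)\}.$$
If $n_s\ge i$, then $g_i\le2^{-s}$. Hence $\sum_{s:n_s\ge i}4^s\le\frac43g_i^{-2}$. Exchange the order of summation and apply Lemma 2. $\square$

## 2 Algorithm and Main Results

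### 2.1 Algorithm

The inputs are $\delta$, $K$ and an initial budget $T_0\ge1$. For $j=1,2,\dots$, call $\mathsf{Run}(2^jT_0,\ \delta/(2j^2))$, and output the first set returned.

$\mathsf{Run}(T,\beta)$ starts with $\mathcal M_0=\mathcal M$ and performs the following stages for $r=0,1,\dots$

1. If $\mathcal M_r$ has one member, return it. Otherwise let $A_r$ be the set of arms on which $\mathcal M_r$ is not constant, and let $N_r=|A_r|$.
2. Choose any $M_0\in\mathcal M_r$ and compute a greedy cover of $A_r$ in $\mathcal M_r$. Put
$$q_r=\frac{\beta}{1+T/(4^rN_r)},\qquad \lambda_e=\log\frac{512\,c_e}{q_r},\qquad \ell_r=\sum_{e\in A_r}\lambda_e .$$
3. If $\sum_{r'\le r}4^{r'}\ell_{r'}>T$, abort the run.
4. Let $\epsilon=2^{-r}/(6K)$. Play each $e\in A_r$ exactly $t_e=\lceil4\lambda_e/\epsilon^2\rceil$ times. Let $x$ hold the empirical means from this stage, with zeros outside $A_r$.
5. Let $W=\sum_et_e$, and draw $U$ uniformly from $\{0,\dots,W-1\}$. Repeat $U$ times: draw an arm from $\nu_x$, play it, and update $x$.
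6. Form $\mathcal M_{r+1}$ by requiring agreement with $M_x$ on every arm with $\Delta^x_e>K\epsilon$.

Maximizers, gaps and witnesses for $x$ are computed in $\mathcal M_r$. The distribution $\nu_x$ in step 5 is the equal mixture of two distributions:

- The first gives mass $c_e^{-2}/2$ to each $e\in M_x\triangle M_0$, and puts the remaining mass on any arm of $A_r$. Lemma 3(1) makes this possible.
- The second chooses $e$ with probability $\lambda_e/\ell_r$, and then a uniform arm of $b^x_e$.

Arms can be fixed by giving them large positive or negative weights. A minimal witness can be found by trying to fix arms one at a time. So the algorithm makes $\mathrm{poly}(n)$ calls to a maximization oracle per sample or aborted run.

### 2.2 Main results

**Theorem 1.** *Suppose that $\mathcal M$ has exchange rank at most $K$. For every $T_0\ge1$, the algorithm is $\delta$-correct. Let $g$ be any vector with $0<g_e\le\min\{\Delta_e,1\}$, and suppose that $T_0\le H$. With probability at least $1-\delta$, the algorithm returns $M_*$ after at most*
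$$CK^2\Big(H\log\frac1\delta+\Gamma+H\log\Big(2+\log\frac H{T_0}\Big)\Big)$$
*samples. The same bound holds for the expected number of samples.*

The algorithm does not know $g$, and the choice $T_0=n$ is always allowed.

**Definition 6** (Minimax complexity). *For $0<g_1\le\dots\le g_n\le1$, let $\mathcal W(g)$ consist of all $w\in\mathbb R^n$ whose $i$-th smallest gap is at least $g_i$ for every $i$. For Gaussian rewards of variance 1, define*
$$F(\mathcal M,g,\delta)=\inf_{\mathbb A}\ \sup_{w\in\mathcal W(g)}\mathbb E_w[\text{number of samples}].$$
*The algorithm $\mathbb A$ may depend on $g$, but it must be $\delta$-correct on all Gaussian instances of variance 1.*

In a matroid the two smallest gaps are equal, so we lose nothing by assuming $g_1=g_2$.

**Theorem 2.** *Let $\mathcal M$ be the set of bases of a matroid with no loops or coloops. For all $0<g_1=g_2\le\dots\le g_n\le1$ and $\delta\le0.1$,*
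$$F(\mathcal M,g,\delta)=\Theta\left(\sum_{i=1}^n g_i^{-2}\log\left(\frac{Hg_i^2}{\delta}\min\Big\{1,\frac{D(i)}i\Big\}\right)\right).$$
*The implied constants are universal.*

### 2.3 Comparison with earlier work

Take $T_0=n$. The choice $\alpha_e=1/n$ shows that Theorem 1 implies the bound of [1, 2]. For matroids of rank $k$, Chen, Gupta and Li [4] obtain
$$O\Big(\sum_e\Delta_e^{-2}\big(\log(k/\delta)+\log\log(1/\Delta_e)\big)\Big),$$
for gaps at most 1 and with the usual truncation of the iterated logarithm. Theorem 1 implies this too: take $\alpha_e=1/(4k(s+1)^2)$ on $G_s$, and apply Jensen's inequality to the last term. The next example shows that the improvement over both bounds can be a full factor of $\log n$.

**Example 4.** *Let $k=\lfloor n/\log n\rfloor$, let all $g_i=1$, and fix $\delta$.*

- *Take $k-1$ bandits with two arms each, and one bandit holding the other arms. Then $D(i)\le2$ for $i\ge2k$, so $F=\Theta(n)$. The bounds of [2, 4] are of order $n\log n$.*
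- *Take $k$ bandits of nearly equal size. Then $D(i)=\Omega(k)$ for $i\le n/4$, so $F=\Theta(n\log n)$.*

Thus the gaps, their entropy and the rank of the matroid do not determine the minimax rate.

For a single best arm, Aronow, Kallus and Lopatto [7] and Yao, Zhao and Zhou [8] proved that the instance-wise complexity is $\Theta(H(\log(1/\delta)+\mathrm{Ent}))$. There $D(i)\le2$, and Theorem 2 gives the same rate.

Our results have the following limits.

- The lower bound is for matroids only. It is a worst case over $\mathcal W(g)$, and its instances have means in an interval of length $O(n)$. Bounds that use more than the gaps, such as those of [5] for Explore-$m$, can be smaller on particular instances.
- Without an estimate of $H$, we pay an iterated logarithm on all of $H$. For a single best arm, [7, 8] pay it only on the smallest gap.
- Unlike [1], our algorithm takes $K$ as input. For large $K$, the methods of [9, 10] can have a better dependence on $K$, with additional logarithmic factors.

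Several ingredients come from earlier work. Accepting and rejecting arms by their empirical gaps is from [2]. Dividing the error probability in proportion to work is from [6]. Within one group, Definition 3 is an entropy of a convex corner [11], and Lemma 3 uses the classical pricing argument for greedy set cover [12]. Lemma 8 is related to the arguments of [5, 13]. Part (2) of the lower bound adapts the proof in [7, 8].

## 3 Proof of Main Results

Fix a stage that takes samples, and condition on the past. Put
$$\psi_f=\frac{|x(f)-w(f)|}{\epsilon}\,\mathbf 1\{|x(f)-w(f)|>\epsilon\},$$
evaluated at the end of step 5. Call $e\in A_r$ a *straggler* if $\sum_{f\in b^x_e}\psi_f>K$. Call the stage *good* if

- $\psi_f=0$ for all $f\in M_x\triangle M_*$, and
- the values $\lambda_e$ of the stragglers sum to at most $\ell_r/64$.

The arms of $M_x$ and of the witnesses are selected using their own noise. Step 5 controls this selection without a union bound over $A_r$.

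**Lemma 5.** *If $M_*\in\mathcal M_r$, then stage $r$ is good with probability at least $1-q_r$. After a good stage, $M_*\in\mathcal M_{r+1}$, and every arm of $A_{r+1}$ is a straggler or has $\Delta_e\le2^{-r-1}$.*

*Proof.* Let $\psi_{f,t}$ be the value of $\psi_f$ computed from the first $t$ rewards of $f$ in this stage. For $t\epsilon^2\ge1$, integrating the sub-Gaussian tail gives $\mathbb E\psi_{f,t}\le4e^{-t\epsilon^2/2}$. With $\theta=q_r/512^2$, we get
$$\sum_{t\ge t_f}\mathbb E\psi_{f,t}\le4(1+2\epsilon^{-2})e^{-t_f\epsilon^2/2}\le12\,\theta\,t_f\,c_f^{-2}.$$

Imagine that step 5 continues for all $W$ plays. For each pair $(f,t)$, arm $f$ is drawn at most once while it has exactly $t$ samples. Since $U$ is uniform and independent of this process,
$$\mathbb E\sum_f\nu_x(f)\,c_f^2\,\psi_f\le\frac1W\sum_fc_f^2\sum_{t\ge t_f}\mathbb E\psi_{f,t}\le12\theta. \tag{1}$$

We bound three failure probabilities.

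- On $M_x\triangle M_0$ we have $\nu_x(f)c_f^2\ge1/4$, and a nonzero $\psi_f$ exceeds 1. By Eq. (1), some arm of this set has $\psi_f>0$ with probability at most $48\theta$.
- The set $M_*\triangle M_0$ is fixed. A sub-Gaussian maximal inequality bounds the probability that $\psi_{f,t}>0$ for some $t\ge t_f$ by $2e^{-t_f\epsilon^2/2}\le2\theta c_f^{-2}$. (Apply Ville's inequality to $\exp(\pm\epsilon S_t-t\epsilon^2/2)$, where $S_t$ is the centered sum.) By Lemma 3(1), the total over this set is at most $4\theta$.
- The average of $\psi$ over the witness of a straggler exceeds 1. By Eq. (1), the expected share of $\ell_r$ held by stragglers is at most $24\theta$. This share exceeds $1/64$ with probability at most $1536\theta$.

The sum is less than $q_r$, and $M_x\triangle M_*$ is contained in the union of the first two sets. This proves the first claim.

Suppose that the stage is good. By Lemma 1(1), each $e\in M_x\triangle M_*$ has $\Delta^x_e\le K\epsilon$ and $\Delta_e\le K\epsilon$. So no arm is fixed wrongly. Any other arm of $A_{r+1}$ also has $\Delta^x_e\le K\epsilon$. If it is not a straggler, the set $b$ of Lemma 1(2) has $\mathrm{err}(b)\le2K\epsilon$. Hence $\Delta_e\le3K\epsilon=2^{-r-1}$. $\square$

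**Lemma 6.** *If $\beta\le0.1$ and $T\ge C(H\log(1/\beta)+\Gamma)$, then a run whose completed stages are all good does not abort.*

*Proof.* Let $\alpha$ attain $\Gamma$, with the numbers $\pi_s$ of Definition 3. Consider any stage $r$ that reaches step 3. Let $Z\subseteq A_r$ consist of the stragglers of stage $r-1$ that remain in $A_r$. Primes denote values from that stage. For $r=0$, put $Z=\emptyset$ and $\ell_{-1}=0$. By Lemma 5, $A_r\setminus Z\subseteq\bigcup_{s\ge r}G_s$. We have
$$\lambda_e=\log\frac{512}\beta+\log c_e+\log\Big(1+\frac T{4^rN_r}\Big). \tag{2}$$

Define $\tilde\alpha_e=1/(8c_e'^2)$ on $Z$, and $\tilde\alpha_e=2^{r-s-2}\alpha_e/\pi_s$ on $(A_r\setminus Z)\cap G_s$. On any difference of two members of $\mathcal M_r$, each of these two parts has mass at most $1/2$. By Lemma 3(2), we may replace $\log c_e$ by $\log(1/\tilde\alpha_e)$ when bounding the sum of Eq. (2).

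**Case (1):** $e\in Z$. The last term of Eq. (2) exceeds its previous value by at most
$$\log(N_{r-1}/N_r)\le\log64+N_{r-1}/(64N_r).$$
The arms of $Z$ therefore contribute at most
$$\sum_{e\in Z}\big(\lambda'_e+\log(512c'_e)\big)+\frac{N_{r-1}}{64}\le2\sum_{e\in Z}\lambda'_e+\frac{\ell_{r-1}}{64}\le\frac{\ell_{r-1}}{16}.$$

**Case (2):** $e\in(A_r\setminus Z)\cap G_s$. For $0<z\le1$ and $y\ge0$, we have $\log(1+y)\le\log(1/z)+zy$. Apply this to the last term of Eq. (2), with $z=2^{r-s-2}\pi_s$. These arms contribute at most
$$\sum_{e\in G_s}\Big(\log\frac{512}{\beta\alpha_e}+2(s-r+2)\Big)+2^{r-s-2}\pi_s\,4^{-r}T .$$

Multiply by $4^r$ and sum over the stages so far. On $G_s$ we have $4^r\le4^{r-s}g_e^{-2}$. Also $\sum_r\sum_{s\ge r}2^{r-s-2}\pi_s\le1/2$. So $L=\sum_r4^r\ell_r$ satisfies
$$L\le L/4+T/2+C\big(H\log(1/\beta)+\Gamma\big).$$
For a large enough constant in the hypothesis, this gives $L\le T$. $\square$

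*Proof of Theorem 1.* Stage $r$ takes at most $2W\le360K^24^r\ell_r$ samples. So every run ends, after at most $360K^2T$ samples.

The stages that take samples satisfy $\sum_rq_r\le\beta\sum_r4^rN_r/T\le\beta$ on every sample path. Apply Lemma 5 to the first stage that is not good. It follows that all stages of a run are good with probability at least $1-\beta$. Hence all stages of all runs are good with probability at least $1-\delta$. On this event only $M_*$ can be returned.

Let $T_j=2^jT_0$, so that $j=\log_2(T_j/H)+\log_2(H/T_0)$. Run $j$ satisfies the hypothesis of Lemma 6 as soon as
$$T_j\ge T_*:=C\Big(H\log\frac1\delta+\Gamma+H\log\big(2+\max\{0,\log(H/T_0)\}\big)\Big).$$
On the event above, the algorithm stops no later than the first such run. Moreover, each such run aborts with conditional probability at most $0.1$, while the budgets only double. This gives almost sure stopping. When $T_0\le H$, it also gives both sample bounds. $\square$

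The upper bound of Theorem 2 follows. Assign $g_i$ to the arm with the $i$-th smallest gap, and apply Theorem 1 and Lemma 4 with $K=2$ and $T_0=H$.

## 4 Lower Bounds

In this section $\mathcal M$ is a matroid and the rewards are Gaussian with variance 1. Write $F=F(\mathcal M,g,\delta)$. Negating the rewards and complementing the bases preserves the gaps, $D$ and $F$. We may therefore pass to the dual matroid. For a basis $I$ and $e\notin I$, let $C(e,I)$ be the fundamental circuit.

**Lemma 7** (Stacking). *Let $Y_1,Y_2,\dots$ be an ordered partition of $[n]$. Let $\mathcal N_j$ be the minor on $Y_j$ obtained by contracting the earlier parts and deleting the later ones. Suppose that $v\in[-1,1]^n$ has a unique optimal basis $B_j$ in each $\mathcal N_j$. Put $w(e)=v(e)-3j$ for $e\in Y_j$.*

*Then $B=\bigcup_jB_j$ is the unique optimum for $w$. The gap of $e\in Y_j$ is at least the minimum of 1 and its gap in $\mathcal N_j$, where loops and coloops have infinite gap.*

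*Proof.* The set $B$ is a basis. For $e\in Y_j\setminus B$, the circuit $C(e,B)$ meets no later part, and its intersection with $Y_j$ is the fundamental circuit in $\mathcal N_j$. Swapping $e$ with an arm of an earlier part loses at least 1. Swapping within $Y_j$ loses the same amount as in $\mathcal N_j$. All swaps lose weight, so $B$ is the unique optimum. Every gap is attained by a swap, since witnesses have at most two arms. $\square$

**Definition 7** (Blocks). *Let $I$ be an ordered basis, and let $X$ be a set of non-loops outside $I$. The block of $f\in I$ consists of the arms $e\in X$ for which $f$ is the last element of $C(e,I)\cap I$. We call $f$ the anchor of its block.*

Take as parts the anchors together with their blocks, in the order of $I$, followed by all other arms as singletons. The minor on an anchor and its block has rank one and no loops. So each block becomes a separate best-arm problem. Anchors and singleton parts always receive $v=0$.

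Our random instances have the following form. A set of *labels* has fixed values. A placement $\sigma$ of the labels on arms is drawn uniformly from a set $\Sigma$. The mean of an arm is its fixed offset from Lemma 7 plus the value of its label. Every placement in $\Sigma$ has a unique optimum. Let $T_a$ be the number of plays of the arm carrying label $a$, and let $\sigma^{ab}$ be $\sigma$ with labels $a$ and $b$ exchanged.

**Lemma 8** (Swapping). *Fix a label $a$. Suppose that each $\sigma\in\Sigma$ has a set $P(\sigma)$ of partner labels such that, for every $b\in P(\sigma)$:*

- *the values of $a$ and $b$ differ by at most $\eta$;*
- *$\sigma^{ab}\in\Sigma$ and $P(\sigma^{ab})=P(\sigma)$;*
- *$\sigma$ and $\sigma^{ab}$ have different optima.*

*If $\Pr[|P(\sigma)|\ge\kappa]\ge0.7$ and $\kappa\ge e^{16}$, then every $\delta$-correct algorithm has $\mathbb ET_a\ge c\,\eta^{-2}\log\kappa$.*

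*Proof.* Let $u=\lfloor\eta^{-2}\log\kappa/4\rfloor$. Give each label $b$ its own reward sequence, with offsets removed. Let $P_b$ be the law of its first $u$ rewards. Let $Q$ be $P_a$ conditioned on the sum lying within $3\sqrt u$ of its mean. Then $P_a\ge0.99\,Q$ as measures.

If the value of $b$ is within $\eta$ of that of $a$, then on the support of $Q$,
$$dP_b/dP_a\ge\exp(-3\eta\sqrt u-u\eta^2/2)\ge\kappa^{-1/2}.$$
So we can generate the rewards as follows. Independently *flag* $a$ with probability $0.99$, and each such $b\neq a$ with probability $0.99\kappa^{-1/2}$. A flagged label draws its first $u$ rewards from $Q$. An unflagged label draws them from the corresponding residual law.

Let $\mathcal E$ be the event that $a$ and at least one partner are flagged. Then $\Pr[\mathcal E]\ge0.68$. On $\mathcal E$, let $b$ be the first flagged partner in a fixed order. Exchange the positions of $a$ and $b$, and also exchange their first $u$ rewards. This is a measure-preserving involution of $\mathcal E$.

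With the same internal randomness, the two paired executions agree until one of the two arms is played for the $(u+1)$-th time. If that happens, one execution has $T_a>u$. If it does not, they give the same output, and one of them is wrong. Hence $\Pr[T_a>u]\ge0.34-\delta\ge0.24$, and $\mathbb ET_a\ge0.24(u+1)$. $\square$

**Definition 8** (Balanced matroid). *A matroid with $N$ elements and rank $\rho\ge1$ is balanced if $N\ge2\rho$ and every subset $Y$ has rank at least $\rho|Y|/(4N)$.*

The next lemma is the main step. Long fundamental circuits supply partners directly. Short ones let us split the matroid into many small blocks, which supply partners in another way.

**Lemma 9.** *Let $\mathcal N$ be balanced, and let $0<h_1\le\dots\le h_N\le1$. There are an ordered partition of $\mathcal N$ and a random placement of labels with values in $[-1,1]$ that have the following properties.*

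1. *For every $\eta\le1$, every placement has at most $4|\{i:h_i<\eta\}|$ gaps below $\eta$.*
2. *Suppose that $\mathcal N$ is one of the minors in Lemma 7, and is refined by this partition. For any fixed values on the other parts that have unique optima there, a $\delta$-correct algorithm plays the arms of $\mathcal N$ at least*
$$c\sum_{i\le N}h_i^{-2}\log\min\{i,\rho\}-C\sum_{i\le N}h_i^{-2}$$
*times in expectation.*

*Proof.* Write $m_i=\min\{i,\rho\}$. The map $i\mapsto\lceil i/32\rceil$ is at most 32-to-one, does not increase $h_i$, and divides $m_i$ by at most 32. So it suffices to treat indices $i\le\lceil N/32\rceil$. We may also discard the indices for which $m_i$ is below a large universal constant. If no index remains, use the construction of Case (1).

Let $I$ be a uniform basis and let $e$ be a uniform element outside $I$. Call $i$ *wide* if
$$\Pr\big[\,|C(e,I)\cap I|\ge\rho/\sqrt{m_i}\,\big]\ge3/4,$$
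and *narrow* otherwise. One of the two kinds carries at least half of the remaining sum $\sum_ih_i^{-2}\log m_i$. In both cases below, label $\pm i$ has value $\pm h_i$.

**Case (1): the wide indices carry half.** Keep $\mathcal N$ as one part. Place the labels $+1,\dots,+\rho$ and $-1,\dots,-(N-\rho)$ uniformly, subject to the positive labels occupying a basis $I$. This basis is the optimum. An arm with label $\pm i$ has gap at least $h_i$, which gives property (1).

Fix a wide $i$, and let $e$ carry the label $-i$. Its partners are those of $+1,\dots,+m_i$ that lie on $C(e,I)$. A swap with a partner gives a different basis. It preserves the circuit and the set of labels on it. So the three conditions of Lemma 8 hold with $\eta=2h_i$.

Given $(I,e)$, the number of partners is hypergeometric. With probability at least $3/4$, its mean is at least $\sqrt{m_i}$. Its variance is at most its mean. By Chebyshev's inequality, there are at least $\sqrt{m_i}/2$ partners with probability at least $0.7$. Hence $\mathbb ET_{-i}\ge ch_i^{-2}\log m_i$.

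**Case (2): the narrow indices carry half.** Let $m$ be the largest $m_i$ over narrow $i$. Then some basis $I$ has a set $X_0$ of at least $(N-\rho)/4\ge N/8$ outside elements with $|C(e,I)\cap I|<\rho/\sqrt m$.

Call $f\in I$ a *hub* if it lies on more than $Nm^{-1/4}$ of these circuits. There are at most $\rho m^{-1/4}$ hubs. Since $\mathcal N$ is balanced, they span at most $4Nm^{-1/4}\le N/32$ elements. Remove these elements from $X_0$, leaving a set $X$ with $|X|\ge3N/32$.

Order $I$ with the hubs first, and divide $X$ into blocks. The anchor of a nonempty block is not a hub. So every block has at most $Nm^{-1/4}$ elements.

Let $k=\lfloor m^{1/4}/200\rfloor$. Place $+1,\dots,+k$ and $-1,\dots,-(|X|-k)$ uniformly on $X$, subject to the positive labels lying in distinct blocks. There are enough blocks for this, and $|X|-k\ge\lceil N/32\rceil$. An arm with label $\pm i$ has gap at least $h_i$. The gap of an anchor is at least the smallest such value in its block. This gives property (1).

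Fix a narrow $i$. If the block of $-i$ has no positive label, let its partners be $+1,\dots,+\min\{i,k\}$. Otherwise give it no partners. The blocks with positive labels hold at most $N/200$ elements, so the first alternative has probability above $0.9$.

A swap with a partner changes the optimum and again leaves $-i$ in a block with no positive label. Since $\min\{i,k\}\ge m_i^{1/5}$, Lemma 8 gives $\mathbb ET_{-i}\ge ch_i^{-2}\log m_i$.

In either case, summing over $i$ gives property (2). $\square$

We also use the change-of-measure inequality [14, Lemma 1]. For an event $\mathcal E$ determined at a stopping time, with $T_e$ counting the plays of arm $e$ up to that time,
$$\mathrm{kl}\big(\Pr\nolimits_w[\mathcal E],\Pr\nolimits_{w'}[\mathcal E]\big)\le\tfrac12\sum_e\mathbb E_w[T_e]\,(w(e)-w'(e))^2. \tag{3}$$
For events that include stopping, this holds even if the algorithm need not stop under $w'$: truncate time and pass to the limit.

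*Proof of the lower bound in Theorem 2.* Fix a $\delta$-correct algorithm with finite expected cost on $\mathcal W(g)$. Put $h_j=g_{4j}$, where $g_i=1$ for $i>n$. An instance belongs to $\mathcal W(g)$ if it has at most $4|\{j:h_j<\eta\}|$ gaps below $\eta$ for every $\eta\le1$. Also $\sum_{j\le n}h_j^{-2}\le H$. Fix a basis $B_0$ and let $X=[n]\setminus B_0$.

**Part (1): $F\ge cH\log(1/\delta)$.** In this part and the next, assume by duality that $|X|\ge n/2$. Order $B_0$ arbitrarily and divide $X$ into blocks. Place labels $1,\dots,|X|$, with values $-h_j$, uniformly on $X$. All these instances lie in $\mathcal W(g)$.

Put $y_j=h_j^2\,\mathbb ET_j$. Raising label $j$ just above zero changes the optimum. So Eq. (3) gives
$$y_j\ge2\,\mathrm{kl}(1-\delta,\delta)\ge\max\{1,c\log(1/\delta)\}.$$
Hence $F\ge cH'\log(1/\delta)$, where $H'=\sum_{j\le|X|}h_j^{-2}$.

Now give one arm of $X$ the value $-g_1$ and the others the value $-1$. This instance lies in $\mathcal W(g)$, because $g_1=g_2$. The same argument gives $F\ge cg_1^{-2}\log(1/\delta)$. Finally, $H\le3g_1^{-2}+4H'$.

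**Part (2): $F\ge c\Phi_1-CH$.** Use the random instance of Part (1). Stop the execution just before label $j$ would be played more than $0.04h_j^{-2}$ times, and compare with the instance in which that label is raised just above zero. Eq. (3) and Pinsker's inequality give
$$\Pr[T_j\le0.04h_j^{-2}]\le2\delta+0.1\le0.3 .$$
If $y_j\le y$, Markov's inequality now shows that the algorithm stops with
$$T_j\in J_j:=[\,0.04h_j^{-2},\ 5yh_j^{-2}\,]$$
with probability at least $1/2$.

From each nonempty dyadic group of $(h_j)_{j\le|X|}$, choose a representative with the smallest $y_j$. Fix $y\ge1$, and let $R_y$ be the set of representatives with $y_j\le y$. If $R_y$ is nonempty, let $a$ be its member with the largest $h_a$. Let $Q$ be the law of the execution when label $a$ has value zero and the placement is uniform.

For $j\in R_y\setminus\{a\}$, change the value of $j$ to zero and the value of $a$ to $-h_j$. The result is $Q$ with the names of $a$ and $j$ exchanged. Averaged over placements, the right side of Eq. (3) is at most $(y_j+y_a)/2\le y$. For $j=a$, only the first change is needed. By convexity of kl and the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,
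$$Q[\text{the algorithm stops with }T_a\in J_j]\ge e^{-2y}/4\qquad\text{for all }j\in R_y .$$

Any number lies in at most $Cy$ of these intervals. Thus $|R_y|\le Ce^{3y}$, and the sum of $e^{-4y_j}$ over all representatives is at most $C$. Let $\mathrm{Ent}'$ be the gap entropy of $(h_j)_{j\le|X|}$. Gibbs' inequality gives
$$\sum_j\mathbb ET_j\ge\tfrac14H'\,\mathrm{Ent}'-CH'.$$

It remains to compare $h$ with $g$. The first three terms of $\Phi_1$ are at most $H$ each. For $i\ge4$, let $j=\lfloor i/4\rfloor$. The function $z\mapsto z\log(eH/(jz))$ increases on $(0,H/j]$, and $g_i^{-2}\le h_j^{-2}\le H/j$. Therefore
$$\Phi_1\le3H+4\sum_{j\le|X|}h_j^{-2}\log\frac{eHh_j^2}{j}\le CH+4H'\,\mathrm{Ent}' .$$
The last step uses Lemma 2 for $h$, together with $H'\log(eH/H')\le H$.

**Part (3): $F\ge c\Phi_2-CH$.** Partition $X$ into sets $I_1,I_2,\dots$, each a maximal independent subset of what remains. List $X$ in this order. Let $d_j$ be the size of the set containing the $j$-th element, with $d_j=0$ for $j>|X|$. Define $d_j^*$ in the same way from $B_0$ in the dual matroid.

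After the first $j-1$ elements of both lists are removed, every basis differs from $B_0$ in at most $d_j+d_j^*$ arms. So $D(2j-1)\le2(d_j+d_j^*)$. Taking $j=\lfloor i/4\rfloor$ as before, we obtain $\Phi_2\le CH+4(R+R^*)$, where
$$R=\sum_{j\le|X|}h_j^{-2}\log\min\{j,d_j\}$$
and $R^*$ is its dual counterpart. By duality, it suffices to prove that $R\le C(F+H)$.

First, extend $I_1$ to a basis using a set $Z\subseteq B_0$. After $Z$ is contracted, $I_1$ and $B_0\setminus Z$ are disjoint bases. Their union is a balanced minor of rank $d_1$. Stack the arms of $Z$ as singletons, then this minor, then the other arms as singletons. Lemma 9 gives
$$R_0:=\sum_{j\le d_1}h_j^{-2}\log j\le C(F+H). \tag{4}$$

Next, for $a\ge0$, let *layer $a$* be the union of the sets $I_t$ with $2^a\le|I_t|<2^{a+1}$. Each layer is an interval of the list. Layer $a$ and all lower layers together have rank less than $2^{a+1}$. Call a layer *thick* if it contains at least eight sets $I_t$.

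Call an index *exceptional* if its layer is not thick, or if it is among the first $2^{a+1}$ indices of its layer $a$. There are at most $\sum_{2^a\le d_1}7\cdot2^{a+1}\le28d_1$ exceptional indices. They contribute at most
$$R_0+28d_1h_{d_1}^{-2}\log d_1\le57R_0$$
to $R$. Layer 0 contributes nothing.

Consider a thick layer $a\ge1$, made of $J$ sets. Contract all layers up to $a-2$, whose total rank is less than $2^{a-1}$. Each of the $J$ sets still contains an independent set of size $2^{a-1}$. Let $Y_a$ be the union of these independent sets.

The resulting minor on $Y_a$ has $N=J2^{a-1}$ elements, which is at least a quarter of the layer. Its rank $\rho$ lies in $[2^{a-1},2^{a+1})$, so $N\ge2\rho$. Every subset $Y$ has rank at least $|Y|/J\ge\rho|Y|/(4N)$. Hence this minor is balanced.

Give it the first $N$ values $h_j$ of its layer, renamed $h^{(a)}_1,\dots,h^{(a)}_N$. The layer has at most $4N$ indices, all with $d_j\le4\rho$, and $N-\rho\ge N/2$. Since $h$ is nondecreasing, the non-exceptional indices of the layer contribute at most
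$$8\sum_{\rho<i\le N}\big(h^{(a)}_i\big)^{-2}\log(4\rho) \tag{5}$$
to $R$.

The minors for all thick layers $a\ge1$ of one parity fit in a single stack. In increasing order of $a$, list as singletons the arms of layers up to $a-2$ that are not yet listed, and then list $Y_a$. Finish with the remaining arms as singletons. Apply Lemma 9 independently to these minors. They use disjoint sets of indices $j$, so every resulting instance lies in $\mathcal W(g)$. They also consist of disjoint sets of arms, so their lower bounds add.

Thus, for each parity, the quantities in Eq. (5) sum to at most $C(F+H)$. Together with Eq. (4), this proves $R\le C(F+H)$.

Finally, Part (1) gives $H\le CF$. Combining the three parts,
$$\Phi=H\log(1/\delta)+\Phi_1+\Phi_2\le CF.\qquad\square$$
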